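# Three Moments Identify Almost as Many Cryo-EM Conformations as Parameter Counting Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

In cryo-electron microscopy (cryo-EM), each sample is a noisy projection of one of $K$ unknown structures in an unknown orientation. At high noise, learning such a mixture depends on what its low-order moments determine. For structures with $R$ radial shells and angular bandlimit $F$, Bandeira et al. conjectured that three moments leave finitely many solutions whenever parameter counting permits, that is, for $K$ up to about $R^2/4$. We prove this threshold to leading order and strengthen finiteness to uniqueness. As $R,F\to\infty$ at arbitrary relative rates, three moments determine $(1-o(1))R^2/4$ generic structures and their weights, up to relabeling, rotations and reflections. Without projection the model is heterogeneous multi-reference alignment over $SO(3)$, and we show that its threshold is $(1+o(1))R^2F/12$. Both constants are optimal.

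## 1 Introduction

Many latent variable models observe a signal only after a random group element has acted on it. In cryo-EM, the signal is a molecule and the group element is its orientation. When the noise level $\sigma$ is too high to estimate individual orientations, one can still estimate moments of the images [11]. A moment of order $d$ costs about $\sigma^{2d}$ samples, and order two leaves an orthogonal ambiguity at every angular frequency. The third moment is therefore the first that can identify the structure [5].

Real specimens often contain several conformations, and the moments reveal only an average over them. Bandeira et al. [5] conjectured, from computations at small sizes, that the only obstruction to undoing this average is having more unknowns than equations. Bendory et al. [6] ask for heterogeneous recovery bounds even in the absence of projection. To our knowledge, no bound of the order of the parameter count has been proved in either model. We therefore ask *how many randomly rotated three-dimensional structures can be separated by their first three moments*.

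**Contributions.**

- We prove that three moments of projected images uniquely identify $(1-o(1))R^2/4$ generic structures. This establishes the asymptotic form of the heterogeneous cryo-EM conjecture.
- We prove the sharp threshold $(1+o(1))R^2F/12$ for the unprojected model.
- We show that three additional shells turn local identifiability into global identifiability. In particular, twelve shells determine a single generic structure from its projections at every bandlimit $F\ge4$.

## 2 Related Work

**Moments of a single structure.** Fan et al. [10] proved local identifiability from three moments for $K=1$, with and without projection. Their argument uses frequency marching, which treats the angular frequencies in increasing order. Bendory et al. [6] proved unique recovery for $K=1$ without projection when $R\ge3$. One-dimensional analogues of the projected problem are treated in [4, 16].

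**Moments of mixtures.** For cyclic shifts, Perry et al. [14] recover mixtures from fifth moments. Boumal et al. [8] study third moments numerically and give the parameter count. The cyclic invariants are monomials in the Fourier coefficients. For $SO(3)$ they couple vectors of growing dimension, and projection further mixes the frequencies.

**Secant varieties.** Local identifiability of a mixture is a statement about the dimension of a secant variety. We use three ideas from that literature: specialization to coordinate subspaces [1, 3], degeneration under a torus [9], and Ådlandsvik's stationarity argument [2], in the invariant form of Taveira Blomenhofer and Casarotti [15]. Stationarity alone loses about $RF^2$ classes, more than either threshold when $R\asymp F$, so we apply it only at low frequencies. Massarenti and Mella [12] give a general passage from dimension to uniqueness. Here it would still leave the problem of recovering each structure from its own moments, so we use a direct argument instead.

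## 3 Problem Setup: Mixtures of Randomly Rotated Structures

### 3.1 Preliminaries and notations

Let $H_\ell$ be the real spherical harmonics of degree $\ell$, a space of dimension $2\ell+1$ with the $L^2$ inner product. Put
$$W=\bigoplus_{\ell=\ell_0}^{F}H_\ell,\qquad \ell_0\in\{0,1\}.$$
All results hold with either choice of $\ell_0$. A *structure* is an element $x\in W^R$. Its $r$-th shell is $x_r\in W$, with components $x_{\ell,r}\in H_\ell$. We call the index $(\ell,r)$ a *vertex* of frequency $\ell$. A property is *generic* if it holds outside a proper algebraic subset.

A triple $(\ell_1,\ell_2,\ell_3)$ is *admissible* if it satisfies the triangle inequalities. It is *flat* if one entry is the sum of the other two. By the Clebsch–Gordan rule, $H_{\ell_1}\times H_{\ell_2}\times H_{\ell_3}$ carries a nonzero $SO(3)$-invariant trilinear form $\omega_{\ell_1\ell_2\ell_3}$ exactly when the triple is admissible. This form is unique up to scale. By irreducibility, it is nondegenerate in each argument.

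### 3.2 A generative model for heterogeneous images

A *mixture* $\theta=(\pi_j,x_j)_{j\le K}$ consists of $K$ structures, also called classes, and positive weights summing to one. A sample is
$$y=\Pi(g\cdot x_J)+\text{noise},\qquad \Pr(J=j)=\pi_j .$$
In the *projected model*, $\Pi$ restricts every shell to its equator. By the Fourier slice theorem, this describes tomographic projection. In the *unprojected model*, $\Pi$ is the identity.

**Assumption 1.** The rotation $g$ is uniform on $SO(3)$, the noise is centered Gaussian with known covariance, and $g$, $J$ and the noise are independent.

We make this assumption throughout. The noise can then be subtracted from the moments. Knowing the moments through order three amounts to knowing
$$\sum_j\pi_j\,\omega(x_{j,r_1},\dots,x_{j,r_d}),\qquad \omega\in\Omega_d,\quad r_1,\dots,r_d\le R,\quad d\le3. \tag{1}$$
Here $\Omega_d$ is spanned by the coordinates of $(a_1,\dots,a_d)\mapsto\int\bigotimes_i\Pi(ga_i)\,dg$. It is a space of invariant forms on $W$, closed under permutation of the arguments. Without projection it contains every invariant $d$-linear form. We write $M(\theta)$ for the data (1).

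## 4 Identifiability Theory

We first specify what can be recovered, then reduce recovery to a rank condition, and finally give the thresholds. Proofs are in Appendices A–C.

### 4.1 Identifiable equivalence classes

Relabeling the classes or rotating each one separately preserves the law of $y$. With projection, so does reflecting a class, because reflection in the equatorial plane fixes the equator.

**Definition 1 (Identifiability).** Two mixtures are *equivalent* if they differ by relabeling and by $O(3)^K$ in the projected model, or by relabeling and $SO(3)^K$ in the unprojected model. Three moments *identify $K$ classes* if, for generic $\theta$, every $K$-class mixture $\theta'$ with $M(\theta')=M(\theta)$ is equivalent to $\theta$.

The competitor $\theta'$ need not be generic. Competitors with fewer classes are covered by duplicating a class.

### 4.2 Geometric characterization of identifiability

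For a space $\Omega$ of invariant trilinear forms, let $B(x)$ collect the values $\omega(x_{r_1},x_{r_2},x_{r_3})$ for all $\omega\in\Omega$ and all shells.

**Definition 2 (Rigidity).** A *flex* of $(x_1,\dots,x_K)$ is a tuple $(\xi_1,\dots,\xi_K)$ with $\sum_j dB_{x_j}(\xi_j)=0$. It is *trivial* if each $\xi_j$ is an infinitesimal rotation of $x_j$. The space $\Omega$ is *$(K,R)$-rigid* if a generic $K$-tuple with $R$ shells has only trivial flexes.

Let $\Omega_{\rm flat}$ be the span of the forms of flat triples. It is a limit of the projected model.

**Lemma 1 (Flat limit).** *In the projected model, $\Omega_2$ is spanned by the inner products on the individual $H_\ell$. For each flat triple $\tau$, the space $\Omega_3$ contains a form*
$$\omega_\tau+\sum_{\tau'\ge\tau,\ \tau'\ne\tau}c_{\tau'}\,\omega_{\tau'},$$
*where triples are compared entrywise. If $\Omega_{\rm flat}$ is $(K,R)$-rigid, then so is $\Omega_3$.*

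**Lemma 2 (Three additional shells).** *In either model, let $F\ge2$, $R_0\ge3$ and $K\le FR_0(R_0+1)/2$. If $\Omega_3$ is $(K,R_0)$-rigid, then three moments identify $K$ classes for every $R\ge R_0+3$.*

### 4.3 Identifying projected mixtures

**Theorem 1.** *Let $q,R_0$ be integers with $4\le q\le F$ and $2q^3\le R_0\le R-3$. In the projected model, three moments identify $K$ classes whenever*
$$K\le\frac{q-1}{4(q+2)}R_0^2-q(q+2)R_0 .$$
*They also identify one class whenever $F\ge4$ and $R\ge12$.*

**The intuition.** In the flat limit, a vertex of frequency $f$ occurs in about $R^2f/2$ equations with lower frequencies. It carries $K(2f+1)$ unknowns. The two counts balance at $K\approx R^2/4$ for every large $f$. We therefore separate the classes on the first $q$ frequencies, and then show that the linear system at each higher frequency is injective almost up to its number of equations.

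### 4.4 Identifying unprojected mixtures

Without projection, the number of identifiable classes grows with $F$, so low frequencies cannot separate them all. Our proof instead introduces about $R^2/12$ new classes at each frequency.

**Theorem 2.** *Let $F\ge4$, and let $m\ge24$ be a multiple of $6$ with $m^2\le R-3$. In the unprojected model, three moments identify $K$ classes whenever*
$$K\le\tfrac1{12}\,m^2(m-1)(m-12)(F-3).$$

### 4.5 From sufficient conditions to sharp thresholds

**Theorem 3.** *Set $(K_*,\alpha)=(R^2/4,\,1/3)$ in the projected model and $(K_*,\alpha)=(R^2F/12,\,1/2)$ in the unprojected model. There is an absolute constant $C$ such that the following hold for all $R,F\ge2$.*

1. *If $K\le\big(1-C(R^{-\alpha}+F^{-1})\big)K_*$, three moments identify $K$ classes.*
2. *If $K\ge\big(1+C(R^{-1}+F^{-1})\big)K_*$, a generic mixture shares its first three moments with infinitely many inequivalent mixtures.*

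## 5 Concluding Remark

To leading order, parameter counting gives the number of rotated structures that three moments determine, and below that number the solution is unique. Projection reduces this number by a factor of about $F/3$.

We do not prove the conjecture of [5] at its exact finite-size threshold. Our bounds for several classes become nontrivial only when $R$ is in the hundreds. The results concern exact moments and uniform orientations, and give neither a condition number nor an efficient algorithm.

---

# Supplement

## A Useful Lemmas

Generic ranks agree over $\mathbb R$ and $\mathbb C$, so we complexify in all rank computations. Specialization can only enlarge a kernel. To prove rigidity, it therefore suffices to find one tuple whose flex space has dimension at most $3K$. Finitely many nonempty Zariski-open conditions hold simultaneously. Thus the diagonal blocks of a block-triangular system may be tested at *different* specializations.

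### A.1 Binary forms

Identify the complexification of $H_\ell$ with the binary forms of degree $2\ell$, written as polynomials in $t$ of degree at most $2\ell$. Infinitesimal rotations act as $\mathfrak{sl}_2$. Let $a_i$ be the coordinates of $a$ in the basis $e_i=\binom{2\ell}{i}t^i$. The invariant pairing is
$$[a,b]=\sum_i(-1)^i\tbinom{2\ell}{i}a_ib_{2\ell-i}.$$

For an admissible triple, put $\kappa=\ell_1+\ell_2-\ell_3$. The transvectant $H_{\ell_1}\times H_{\ell_2}\to H_{\ell_3}$ is the equivariant map [13]
$$(a,b)_\kappa=\sum_{i+j=\kappa}(-1)^i\tbinom{\kappa}{i}\Big(\sum_n\tbinom{2\ell_1-\kappa}{n}a_{i+n}t^n\Big)\Big(\sum_n\tbinom{2\ell_2-\kappa}{n}b_{j+n}t^n\Big).$$
Up to scale, $\omega(a,b,c)=[(a,b)_\kappa,c]$. By uniqueness of $\omega$, any of the three arguments may be placed last. We use the following consequences.

**(F1)** We have $\omega(e_i,e_j,e_k)=0$ unless $i+j+k=\ell_1+\ell_2+\ell_3$. The reversal $e_i\mapsto e_{2\ell-i}$ of all three arguments changes $\omega$ at most by a sign.

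**(F2)** If $\kappa=0$, then $\omega(a,b,c)=[ab,c]$.

**(F3)** The value and the derivative of the transvectant at zero give
$$\omega(a,b,e_{2\ell_3})=\sum_{i+j=\kappa}(-1)^i\tbinom\kappa i a_ib_j,$$
$$-\omega(a,b,e_{2\ell_3-1})=\sum_{i+j=\kappa}(-1)^i\tbinom\kappa i\big((2\ell_1-\kappa)a_{i+1}b_j+(2\ell_2-\kappa)a_ib_{j+1}\big).$$

**(F4)** By translation equivariance, $(a,b)_\kappa(p)=\sum_{i+j=\kappa}\gamma_{ij}\,a^{(i)}(p)\,b^{(j)}(p)$ with all $\gamma_{ij}\ne0$.

### A.2 Linear systems

**Lemma A.1.** *Let $E$ be the edge set of a simple graph on some of the vertices, with maximum degree at most $\Delta$, where $\Delta\ge1$. Suppose the two frequencies of each edge form an admissible triple with $f$. Define*
$$\Phi_x:H_f\to\mathbb C^E,\qquad \Phi_x(\eta)=\big(\omega(x_u,x_v,\eta)\big)_{uv\in E}.$$
*If a subspace $S\subset\mathbb C^E$ has codimension at least $(k+2\Delta)(2f+1)$, then*
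$$(\eta_j)_{j\le k}\mapsto\sum_j\Phi_{x_j}(\eta_j)\bmod S$$
*is injective for generic $x_1,\dots,x_k$.*

*Proof.* Adding the images to $S$ one at a time reduces the claim to $k=1$. Put $h=2f+1$. Give the vertices integer weights $n_u$ whose sums over edges are distinct. Gaussian elimination gives a basis $(T_e)_{e\in E_0}$ of $S^\perp$ in which $T_e$ has coefficient one at $e$ and is otherwise supported on heavier edges.

Since $|E_0|\ge2\Delta h$, greedy selection gives $h$ disjoint edges in $E_0$. For each edge, the functionals $\omega(a,b,\cdot)$ span $H_f^*$ as $a,b$ vary. We can therefore choose $x$ on these disjoint edges so that their $h$ functionals form a basis.

Now replace $x_u$ by $\varepsilon^{n_u}x_u$. For $e=uv$, the functional $\varepsilon^{-n_u-n_v}T_e\circ\Phi_x$ tends to the functional of $e$ as $\varepsilon\to0$. Hence $\Phi_x$ is injective modulo $S$ for small $\varepsilon\neq0$. ∎

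**Lemma A.2.** *There are $z\in H_f$ and $b_{\ell',i}\in H_{\ell'}$, for $1\le\ell'<f$ and $i=1,2,3$, with the following property. If $1\le\ell<f$ and $\xi\in H_\ell$ satisfies $\omega(\xi,b_{\ell',i},z)=0$ for all admissible $\ell'$ and all $i$, then $\xi=0$.*

*Proof.* Take distinct points $p_1,p_2,p_3$. Define $z$ by $[c,z]=\sum_ic(p_i)$, and put $b_{\ell',i}=\prod_{j\ne i}(t-p_j)^{\ell'}$.

As $\ell'$ runs from $f-\ell$ to $f-1$, the order $\kappa=\ell+\ell'-f$ runs from $0$ to $\ell-1$, and always $\kappa<\ell'$. By (F4), the points $p_j$ with $j\ne i$ contribute nothing. Since $b_{\ell',i}(p_i)\ne0$, induction on $\kappa$ gives $\xi^{(\kappa)}(p_i)=0$. Thus $\xi$ has $3\ell$ zeros counted with multiplicity, and degree at most $2\ell$. ∎

**Lemma A.3.** *Let $K\le FR(R+1)/2$. The Gram vectors*
$$G(x_j)=\big(\langle x_{j,\ell,r},x_{j,\ell,s}\rangle\big)_{1\le\ell\le F,\ r\le s}$$
*of $K$ generic structures are linearly independent. For the flat forms, and for all invariant trilinear forms, $(K,R)$-rigidity with $\ell_0=1$ implies $(K,R)$-rigidity with $\ell_0=0$.*

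*Proof.* The coordinates of $G$ are linearly independent polynomials, which gives the first claim. For the second, subtract a trivial flex so that all components of positive frequency vanish. The triples $(0,\ell,\ell)$ then give $\sum_j\xi_{j,0,r}G(x_j)=0$ for every $r$. ∎

## B Proof of Supporting Results

### B.1 Proof of Lemma 1

Let $\varphi_\mu(a)$ be the $\mu$-th Fourier coefficient of $a$ on the equator. It vanishes on $H_\ell$ for $\ell<|\mu|$. On $H_{|\mu|}$ it is a nonzero functional of extreme weight for rotations about the polar axis.

By invariance, $\int\varphi_\mu(ga)\varphi_{-\mu}(gb)\,dg$ is a combination of the inner products on the $H_\ell$ with $\ell\ge|\mu|$. Taking $a=b$ real shows that the coefficient at $\ell=|\mu|$ is positive. Triangularity gives the statement about $\Omega_2$.

For $\ell_3=\ell_1+\ell_2$, consider
$$m(a,b,c)=\int\varphi_{\ell_1}(ga)\,\varphi_{\ell_2}(gb)\,\varphi_{-\ell_3}(gc)\,dg .$$
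This invariant form involves only triples $\tau'\ge\tau=(\ell_1,\ell_2,\ell_3)$. In suitable binary-form coordinates, each $\varphi_\ell|_{H_\ell}$ is a nonzero multiple of evaluation at $t=0$. Evaluation is multiplicative. On $H_{\ell_1}\times H_{\ell_2}\times H_{\ell_3}$, the form $m$ is therefore a nonzero multiple of
$$\int\varphi_{\ell_3}(g(ab))\,\varphi_{-\ell_3}(gc)\,dg ,$$
which is nonzero by the preceding paragraph. Permuting the arguments covers the other flat triples.

Finally, let $D_\varepsilon$ multiply $H_\ell$ by $\varepsilon^\ell$. As $\varepsilon\to0$, the form
$$\varepsilon^{-\ell_1-\ell_2-\ell_3}\,m(D_\varepsilon a,D_\varepsilon b,D_\varepsilon c)$$
tends to a nonzero multiple of $\omega_\tau$. Since $D_\varepsilon$ is invertible for $\varepsilon\ne0$, the generic Jacobian rank for $\Omega_3$ is at least that for $\Omega_{\rm flat}$. ∎

### B.2 Proof of Lemma 2

We work over $\mathbb R$. Write a mixture as $(\theta_0,\xi)$. Here $\theta_0$ contains the weights and the first $R_0$ shells, and $\xi=(\xi_r)_{r>R_0}$, with $\xi_r\in W^K$, contains the others. Let $M_0$ be the moment map on the first $R_0$ shells.

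**Step 1: the first shells have finitely many competitors.** Put $\nu_j=\pi_j^{1/3}$ and $\tilde x_j=\nu_jx_j$. The third moment is $\sum_jB(\tilde x_j)$, and the second moment determines $\sum_j\nu_jG(\tilde x_j)$. By rigidity and Lemma A.3, the kernel of $dM_0$ at a generic point is exactly the tangent space of the $SO(3)^K$-orbit.

Let $\rho$ be the generic rank. The semialgebraic set where the rank is below $\rho$ has an image of dimension below $\rho$, as one sees by decomposing it into finitely many smooth pieces [7]. The preimage of this image has empty interior. So, for generic $\theta_0$, the rank is $\rho$ along the entire fiber through $\theta_0$.

The differential of any $SO(3)^K$-invariant polynomial annihilates $\ker dM_0$ generically. By continuity it does so wherever the rank is $\rho$. Invariant polynomials are thus constant on each connected component of the fiber. They separate the orbits of a compact group, and a semialgebraic set has finitely many components. Hence the fiber is a finite union of orbits.

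**Step 2: a competitor that extends does so linearly.** Define a linear map on $W^K$ by
$$La=\Big(\sum_j\pi_j\,\omega(x_{j,r},x_{j,s},a_j)\Big)_{\omega\in\Omega_3,\ r,s\le R_0}.$$
If $La=0$, then perturbing the first shell of each $\tilde x_j$ by $\nu_ja_j$ is a flex. It is trivial and vanishes on two other generic shells, so it is zero. Thus $L$ is generically injective.

Fix such a $\theta_0$. Let $\theta_0'$ represent one of its finitely many competing orbits, and let $L'$ be its linear map. Consider the set of $\xi$ for which some $\xi'$ satisfies $M(\theta_0',\xi')=M(\theta_0,\xi)$. If this set has measure zero, discard it.

Otherwise, the equations $L'\xi_r'=L\xi_r$ force $\operatorname{im}L\subset\operatorname{im}L'$. The two maps have the same domain, so $L'$ is also injective. Hence $\xi_r'=\Lambda\xi_r$, where $\Lambda=(L')^{-1}L$ is invertible. The polynomial identity
$$M(\theta_0',\Lambda\xi)=M(\theta_0,\xi) \tag{2}$$
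holds on a set of positive measure, and so holds for all $\xi$.

**Step 3: the linear map is a symmetry.** On $W^K$, put $Q_\ell(a,b)=\sum_j\pi_j\langle a_{j,\ell},b_{j,\ell}\rangle$. Define $Q_\ell'$ in the same way using $\pi'$. The second moments of two additional shells in (2) give
$$Q'_\ell(\Lambda a,\Lambda b)=Q_\ell(a,b)\quad\text{for all }a,b,\ell .$$
In particular, $\Lambda$ maps each $H_\ell^K$ onto itself.

Let $a*b\in H_{\ell+\ell'}$ be the top-frequency part of the pointwise product of $a\in H_\ell$ and $b\in H_{\ell'}$. After complexification this is, up to scale, multiplication of binary forms. It has no zero divisors, and its values span $H_{\ell+\ell'}$. Extend it class by class.

Apply (2) to three additional shells of pure frequencies $\ell,\ell',\ell+\ell'$. Using Lemma 1 in the projected case, we get
$$Q'_{\ell+\ell'}(\Lambda a*\Lambda b,\Lambda c)=Q_{\ell+\ell'}(a*b,c).$$
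It follows that
$$\Lambda a*\Lambda b=\Lambda(a*b). \tag{3}$$

If $a\in H_1^K$ has $s$ nonzero classes, then $\{b\in H_1^K:a*b=0\}$ has dimension $3(K-s)$. By (3), $\Lambda$ preserves $s$, so it permutes the $K$ summands of $H_1^K$. On each summand it is a similarity. After relabeling and rotating the competitor, it acts on the $j$-th summand as a scalar $\lambda_j$ with $\lambda_j^2=\pi_j/\pi_j'$.

By (3), it then acts as $\lambda_j^\ell$ at every frequency $\ell\ge1$. Preservation of $Q_2$ gives $\lambda_j^4=\lambda_j^2$. Hence $\lambda_j=\pm1$ and $\pi'=\pi$. If $\ell_0=0$, the triple $(0,1,1)$ shows that $\Lambda$ is the identity at frequency zero.

The choice $\lambda_j=-1$ is the action of $-I\in O(3)$. Without projection, the form $\omega_{111}$ excludes it.

Finally, for $r\le R_0$, the second moments between shell $r$ and an additional shell give
$$Q_\ell(x'_r,\Lambda a)=Q_\ell(x_r,a)=Q_\ell(\Lambda x_r,\Lambda a)$$
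for all $a$ and $\ell$, where $x_r=(x_{j,r})_j$. So $x_r'=\Lambda x_r$, and the two mixtures are equivalent.

The mixtures that have an inequivalent competitor form a semialgebraic set. By Fubini's theorem it has measure zero, so it lies in a proper algebraic subset. ∎

## C Proof of the Main Theorems

The bounds in Theorems 1 and 2 imply $K\le FR_0(R_0+1)/2$, where $R_0=m^2$ in Theorem 2. By Lemmas 1, 2 and A.3, it remains to prove rigidity with $\ell_0=1$ on $R_0$ shells. In Sections C.1 and C.2 we write $R$ for $R_0$.

### C.1 Proof of Theorem 1

We use only flat triples in this section.

#### C.1.1 Low frequencies

**Lemma C.1.** *Let the bandlimit be $q\ge4$, let $R\ge2q+1$, and let $x$ be generic.*

1. *If $\xi$ annihilates the differentials of all coordinates of $B$ that belong to a triple containing $\ell$, then $\xi_{\ell,r}=\Theta_\ell x_{\ell,r}$ for some $\Theta_\ell\in\operatorname{End}(H_\ell)$ and all $r$. One such triple suffices.*
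2. *The space $\ker dB_x$ consists of infinitesimal rotations.*

*Proof.* The shells of $x$ span every $H_\ell$. Suppose $\sum_r\lambda_rx_{\ell,r}=0$. Contract the linearized equations with $\lambda$ in an argument of frequency $\ell$. This gives $\omega(\sum_r\lambda_r\xi_{\ell,r},\cdot,\cdot)=0$. By nondegeneracy, every linear relation among the $x_{\ell,r}$ holds among the $\xi_{\ell,r}$. This proves part 1.

For a flex, part 1 and (F2) give
$$(\Theta_\ell a)\,b+a\,(\Theta_{\ell'}b)=-\Theta_{\ell+\ell'}^*(ab), \tag{4}$$
where the adjoint is taken for $[\cdot,\cdot]$. In particular, $\Theta_1$ preserves the kernel of the multiplication map $\operatorname{Sym}^2H_1\to H_2$. This kernel is the line spanned by the nondegenerate invariant quadric. Hence $\Theta_1$ is an infinitesimal rotation plus a scalar $\lambda$.

Subtract the rotation. Multiplication is onto, so (4) with $\ell=1$ gives $\Theta_2=-2\lambda$, $\Theta_3=\lambda$ and $\Theta_4=-2\lambda$. With $\ell=\ell'=2$ it gives $\Theta_4=4\lambda$. So $\lambda=0$, and all $\Theta_\ell$ vanish by induction. ∎

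**Lemma C.2.** *Let the bandlimit be $q\ge4$, and let $R\ge2q^3$. Put $\rho=\frac{q-1}{2(q+2)}$ and $n=Rq(q+2)$. If $K\le\rho R^2/2-n$, then $\Omega_{\rm flat}$ is $(K,R)$-rigid.*

*Proof.* The domain of $B$ has dimension $n$. Its target is $\bigoplus_\tau Y_\tau$, where $\tau=(\ell,\ell',\ell+\ell')$ with $\ell\le\ell'$, and
$$Y_\tau=(\mathbb C^R)^{\otimes3}\ \text{ if }\ell<\ell',\qquad Y_\tau=\operatorname{Sym}^2\mathbb C^R\otimes\mathbb C^R\ \text{ if }\ell=\ell'.$$
The map $B$ is equivariant for $\Gamma=GL_R^{\,q}$, which mixes the shells separately at each frequency. The $Y_\tau$ are pairwise non-isomorphic irreducible $\Gamma$-modules.

*Stationarity.* This step follows [2, 15]. For generic $x,x_1,\dots,x_k$, set
$$S_k=\sum_{j\le k}\operatorname{im}dB_{x_j},\qquad N(x;x_1,\dots,x_k)=dB_x^{-1}(S_k).$$
Let $n_k$ be the dimension of the latter space. The sequence $n_k$ is nondecreasing and at most $n$, and $n_0=3$ by Lemma C.1. If $n_{K-1}=3$, every flex of $K$ generic classes is trivial.

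Suppose instead that $n_{K-1}>3$. Then $n_k=n_{k+1}>3$ for some $k<K+n\le\rho R^2/2$. Inclusion and equality of dimensions give
$$N(x;x_1,\dots,x_k)=N(x;x_1,\dots,x_{k+1})=N(x;x_2,\dots,x_{k+1}).$$
Repeating this replacement shows that the space depends only on $x$. Call it $N(x)$.

Let $Y_0$ be the span of the spaces $dB_xN(x)$ over generic $x$. It is nonzero and $\Gamma$-invariant, and it lies in a generic $S_k$. Hence $Y_0=\bigoplus_{\tau\in\mathcal S}Y_\tau$ for a nonempty set $\mathcal S$ of triples.

Write an element of $Y_0$ as $\sum_{j\le k}dB_{x_j}\xi_j$. For each $j$, the sum of the images at the $k$ generic points $\{x_i:i\le k+1,\ i\ne j\}$ contains $Y_0$. It therefore contains $dB_{x_j}\xi_j$. Thus $\xi_j\in N(x_j)$, and
$$\dim Y_0\le k\,n_k. \tag{5}$$

*Counting.* For $X\subset\{1,\dots,q\}$, put
$$d(X)=\sum_{\ell\in X}(2\ell+1),\qquad e(X)=\#\{(\ell,\ell')\in X^2:\ell+\ell'\in X\}.$$
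The full set satisfies $e=\rho d$. If $|X|=a$ with $0<a<q$, then $e(X)\le a(a-1)/2$ and $d(X)\ge a(a+2)$. Hence
$$\rho\,d(X)-e(X)\ge\frac{3a(q-a)}{2(q+2)}\ge\frac34. \tag{6}$$

Now let $X$ be the set of frequencies occurring in triples outside $\mathcal S$, and let $U$ be its complement. Each ordered pair $(\ell,\ell')$ whose triple lies in $\mathcal S$ accounts for at least $R^3/2$ dimensions of $Y_0$.

If $X$ is empty, then (5) and $n_k\le n$ give $k\ge\rho R^2/2$, a contradiction.

If $X$ is nonempty, there are at least $\rho\,d(U)+3/4$ such pairs. This follows from (6) when $U\ne\emptyset$, and from $\mathcal S\ne\emptyset$ otherwise. Every element of $N(x)$ satisfies the linearized equations outside $\mathcal S$. So Lemma C.1(1) gives
$$n_k\le R\,d(U)+\sum_{\ell\le q}(2\ell+1)^2\le R\,d(U)+3q^3\le R\,d(U)+\tfrac32R .$$
Since $k<\rho R^2/2<R^2/4$, we obtain
$$k\,n_k<\tfrac{R^3}{2}\big(\rho\,d(U)+\tfrac34\big)\le\dim Y_0,$$
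contradicting (5). ∎

#### C.1.2 Higher frequencies

Take a flex of $K$ generic classes of bandlimit $F$. By Lemma C.2, after subtracting a trivial flex it vanishes through frequency $q$. Suppose it vanishes below some frequency $f>q$.

Join two distinct vertices when their frequencies sum to $f$. This graph has maximum degree at most $R$ and at least $R(R-1)(f-1)/2$ edges. At each vertex $z$ of frequency $f$, the flex equations read $\sum_j\Phi_{x_j}(\xi_{j,z})=0$. Moreover,
$$\frac{R(R-1)(f-1)}{2(2f+1)}\ge\frac{q-1}{4(q+2)}R^2-\frac R4\ge K+2R .$$
Lemma A.1 with $S=0$ gives $\xi_{j,z}=0$ for all $j$. Induction on $f$ proves rigidity.

For one class, take $R=9$ and start from Lemma C.1 with $q=4$. For $f\ge5$, the graph has $\lfloor9(f-1)/2\rfloor\ge2f+1$ disjoint edges. As in Lemma A.1, their functionals generically span $H_f^*$, so the same induction applies. ∎

### C.2 Proof of Theorem 2

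We now use all admissible triples. Fix $f\ge4$. Call a vertex *top* if its frequency is $f$, and *low* if its frequency lies between $1$ and $f-1$.

#### C.2.1 One class on few vertices

**Lemma C.3.** *Take four top vertices and three vertices at each low frequency. Keep only the triples containing both a top vertex and a low vertex. Then a generic single class has only trivial flexes.*

*Proof.* Assign to the vertices the values
$$a_\ell=e_0,\quad b_\ell=e_{2\ell}\quad(1\le\ell\le f),\qquad c_\ell=\sum_{i\in\{1,\ell,2\ell-1\}}e_i\quad(1\le\ell<f),$$
where the subscripts on $a,b,c$ now indicate frequency. In particular, $c_1=e_1$. The other two top vertices have values $y=e_1$ and $z=e_{2f-1}$.

Denote a flex by dots, and let $g_\delta(\ell)$ be coordinate $\delta$ of $\dot a_\ell$. It suffices to show that a flex vanishes if it satisfies the three conditions
$$\dot z_{2f}=0,\qquad \dot y_0=0,\qquad g_0(f)=0 .$$

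Consider the retained triples $(a_\ell,a_{\ell'},b_{\ell''})$ and $(a_\ell,a_{\ell'},z)$. By (F3), they give respectively
$$(-1)^\delta g_\delta(\ell)+g_\delta(\ell')=0,\qquad \delta=\ell+\ell'-\ell''\ge1, \tag{7}$$
$$-(-1)^\delta(f+\ell-\ell')\,g_\delta(\ell)+(f+\ell'-\ell)\,g_\delta(\ell')=0,\qquad \delta=\ell+\ell'-f+1\ge1. \tag{8}$$
The flex of the third argument contributes nothing, by (F1) and $\dot z_{2f}=0$. Both factors $f\pm(\ell-\ell')$ are positive.

*Step 1: $g_\delta(f)=0$ for $\delta\ge1$.* For $2\le\delta\le f$, take $(\ell,\ell')=(\delta-1,f)$ in (7) and (8), with $\ell''=f-1$. The two equations are independent, so $g_\delta(f)=0$.

For $\delta=1$, apply (F3) to the triples $(c_1,a_f,b_{f-1})$ and $(c_1,a_f,z)$. They give
$$(\dot c_1)_2-2g_1(f)=0,\qquad (\dot c_1)_2+(2f-2)g_1(f)=0 .$$
So $g_1(f)=0$.

The functional $[\,\cdot\,,\dot a_f]$ therefore vanishes on $t^f,\dots,t^{2f-1}$. Apply (F2) to $(a_1,a_{f-1},a_f)$ and to each $(a_{f-\ell},c_\ell,a_f)$. In these triples, the variation of the product has degree below $2f$, so it pairs to zero with $a_f$. Hence the functional also vanishes on $1,c_1,\dots,c_{f-1}$. Together with $t^f,\dots,t^{2f-1}$, these span all polynomials of degree below $2f$. Indeed, $c_1$ gives $t$, and $c_{f-1},\dots,c_2$ successively give $t^{f-1},\dots,t^2$.

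*Step 2: $g_\delta(\ell)=0$ for $\delta\ge1$ and $\ell<f$.* If $\ell\le\delta\le2\ell$, use (7) with $\ell'=f$.

For $\delta<\ell$, list the frequencies between $\delta$ and $f-1$ in the order $\delta,\ f-1,\ \delta+1,\ f-2,\dots$. Consecutive terms sum alternately to $f+\delta-1$ and $f+\delta$. They are thus linked by (8), or by (7) with $\ell''=f$. Since $g_\delta(\delta)=0$, all these coordinates vanish.

Steps 1 and 2 did not use $g_0(f)=0$. By the reversal symmetry in (F1), they apply to the $b_\ell$ as well. So
$$\dot a_\ell=\alpha_\ell a_\ell,\qquad \dot b_\ell=\beta_\ell b_\ell$$
for scalars $\alpha_\ell,\beta_\ell$, with $\alpha_f=0$.

*Step 3: the other vertices.* Let $v$ be one of $c_\ell,y,z$, and let $\ell$ be its frequency. A retained triple $(a_{\ell'},v,b_{\ell''})$ gives
$$\dot v_i=-(\alpha_{\ell'}+\beta_{\ell''})\,v_i,\qquad i=\ell+\ell'-\ell''. \tag{9}$$
For low $v$, taking $\ell'=f$ or $\ell''=f$ covers every coordinate. For top $v$, these choices together with $\ell'=\ell''=f-1$ cover $1\le i\le2f-1$. The triples $(a_1,a_{f-1},v)$ and $(b_1,b_{f-1},v)$ give relations of the same kind for $i=2f$ and $i=0$.

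It therefore remains to show that all $\alpha_\ell$ and $\beta_\ell$ vanish. We also obtain $\dot z=\gamma z$, where $\gamma=-\alpha_f-\beta_1=-\beta_1$.

*Step 4: the scalars.* For $1\le\ell<f$, equation (9) and the triple $(a_{f-\ell},c_\ell,z)$ give
$$(\dot c_\ell)_1=-\alpha_{f-\ell+1}-\beta_f=-\alpha_{f-\ell}-\gamma .$$
Hence $\alpha_\ell=(\ell-f)\lambda$, where $\lambda=\gamma-\beta_f$. By symmetry, $\beta_\ell$ is also affine in $\ell$.

The triples $(a_1,a_{f-1},b_f)$ and $(b_1,b_{f-1},a_f)$ give
$$\alpha_1+\alpha_{f-1}+\beta_f=0,\qquad \beta_1+\beta_{f-1}=0 .$$
Thus $\beta_\ell=(2\ell-f)\lambda$. Now $\gamma=\lambda+\beta_f=(f+1)\lambda$, while $\gamma=-\beta_1=(f-2)\lambda$. So $\lambda=0$. ∎

#### C.2.2 Adding classes at each frequency

Let $R=m^2$, and put
$$k_f=\binom m2\Big(\frac{m^2}{6}-2m\Big)(f-3).$$
Then $k_F$ is the bound in Theorem 2, and $k_f-k_{f-1}\le R^2/12$. Rigidity passes to fewer classes. It therefore suffices to prove rigidity of $k_f$ classes at bandlimit $f$. We use induction, starting from $k_3=0$.

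Take $k_{f-1}$ *old* classes that vanish at the top vertices, and $R^2/12$ *new* classes. Consider the flex equations of triples containing a top vertex. Their unknowns are the top components of the old flexes and all components of the new flexes.

**Claim.** *For generic such classes, these equations force the old top components to vanish and the new flexes to be trivial.*

Given the claim, the remaining equations say that the old low components form a flex at bandlimit $f-1$. This flex is trivial by induction, which completes the step.

*Proof of the claim.* Split the shells into $m$ *clusters* of size $m$. Split each cluster into sets $P$ of three shells. We identify each cluster and each $P$ with its set of low vertices. Split the top vertices into sets $Q$ of size four.

Specialize the supports as follows.

- Each of the $R^2/12$ pairs $(P,Q)$ carries one new class, supported on $P\cup Q$.
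- Each pair of clusters carries $(m^2/6-2m)(f-4)$ old classes, supported on their union.

A class enters a flex equation only if at least two of the three arguments lie in its support. This makes the four groups of equations below block triangular. We may test each block at its own further specialization.

*(a) One top vertex and low vertices from two different clusters.* Fix the clusters $\mathcal A$ and $\mathcal B$. The unknowns in this block are the $\mathcal B$-components of the new flexes with $P\subset\mathcal A$, the $\mathcal A$-components of those with $P\subset\mathcal B$, and the top components of the old flexes assigned to this pair.

Specialize each of these new classes to have one nonzero top vertex, using the values in Lemma A.2. Within each $Q$, half of the sets $P\subset\mathcal A$ use the first vertex and half use the second. The sets $P\subset\mathcal B$ use the third and fourth in the same way. The block now splits according to its top vertex.

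For one top vertex there are $m^2f(f-1)/2$ equations, indexed by a bipartite graph of maximum degree at most $mf$. They involve $m/6$ new classes, with disjoint low supports on the same side of the graph. Each of these has $m(f^2-1)$ unknowns. By Lemma A.2, these unknowns map injectively, and their image $S$ has codimension
$$\frac{m^2f(f-1)}2-\frac{m^2(f^2-1)}6=\frac{m^2(f-1)(2f-1)}6\ge(2f+1)\,\frac{m^2(f-2)}6 .$$
Since $m\ge24$,
$$\Big(\frac{m^2}6-2m\Big)(f-4)+2mf\le\frac{m^2(f-2)}6 .$$
By Lemma A.1, the old unknowns map injectively modulo $S$. So every unknown in the block vanishes.

*(b) One top vertex in $Q$ and low vertices from distinct sets $P,P'$ in one cluster.* After (a), the unknowns are the $P'$-components of the flex of class $(P,Q)$ and the $P$-components of the flex of class $(P',Q)$. Specialize these two classes to different single top vertices. Lemma A.2 shows that both sets of unknowns vanish.

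*(c) Top vertices from distinct sets $Q,Q'$ and one low vertex in $P$.* The unknowns are the $Q'$-components of the flex of class $(P,Q)$ and the $Q$-components of the flex of class $(P,Q')$. Put the low parts of these two classes on different single shells of $P$. This separates their equations.

For each class, let its four top values represent evaluation at four distinct points. Let its low values be the polynomial $1$ at frequencies $1,\dots,f-2$, and $t^{f-1}$ at frequency $f-1$.

Consider an unknown $\zeta\in H_f$. A low vertex of frequency $\ell$ gives a transvectant of order $\ell$. By (F4), the first $f-2$ frequencies force $\zeta'$ to vanish to order $f-2$ at four points. Since $4(f-2)>2f-1$, the polynomial $\zeta$ is constant. The equation at frequency $f-1$ then gives $\zeta=0$.

*(d) Triples inside $P\cup Q$ that meet both $P$ and $Q$.* After (a)–(c), the old top components vanish, and every new flex vanishes outside the support of its class. These equations therefore involve only class $(P,Q)$. Its flex is trivial by Lemma C.3.

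The claim thus holds for generic classes with these supports. By semicontinuity, it holds without the restriction on supports. ∎

### C.3 Proof of Theorem 3

For part 1 in the projected model, apply Theorem 1 with
$$R_0=R-3,\qquad q=\min\{F,\lfloor(R_0/2)^{1/3}\rfloor\}.$$
Its bound equals
$$\frac{R_0^2}4\Big(1-\frac3{q+2}-\frac{4q(q+2)}{R_0}\Big)=\frac{R^2}4\big(1-O(R^{-1/3}+F^{-1})\big).$$
In the unprojected model, apply Theorem 2 with $m=6\lfloor\sqrt{R-3}/6\rfloor$. For large $C$, part 1 is vacuous whenever these choices fail the hypotheses.

For part 2, we count equations. In the projected model, the form
$$\int\varphi_{\mu_1}(ga)\,\varphi_{\mu_2}(gb)\,\varphi_{\mu_3}(gc)\,dg$$
vanishes unless $\mu_1+\mu_2+\mu_3=0$, by rotation about the polar axis. It is unchanged under $\mu\mapsto-\mu$, by a half-turn about an equatorial axis. There are $3F^2+3F+1$ zero-sum triples with all $|\mu_i|\le F$, so
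$$\dim\Omega_3\le(3F^2+3F+2)/2 .$$
Without projection, counting admissible triples gives
$$\dim\Omega_3\le(F+1)^3-3\tbinom{F+2}3=F^3/2+O(F^2).$$

In either model, $M$ therefore takes values in a real vector space of dimension at most
$$N=\tbinom{R+2}3\dim\Omega_3+(F+1)\tbinom{R+1}2+R\le RF^2K_*\big(1+O(R^{-1}+F^{-1})\big).$$
The parameter space has dimension $KR\dim W+K-1$. Since $\dim W\ge F^2+2F$, this is at least $KRF^2+3K-1$.

Under the hypothesis of part 2, with $C$ large, a generic fiber of $M$ thus has dimension greater than $3K$. An equivalence class has dimension at most $3K$. The fiber therefore contains infinitely many inequivalent mixtures. ∎
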